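\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\W}{\bm{W}}
\newcommand{\F}{\bm{F}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\R}{\bm{R}}
\newcommand{\I}{\bm{I}}
\newcommand{\z}{\bm{z}}
\newcommand{\Px}{\bm{P}_X}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\dd}{\bm{\delta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\DeclareMathOperator{\tr}{tr}

\title[Restricted Spatial Regression]{Restricted Spatial Regression:\\ When Credible Intervals Shrink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Restricted spatial regression (RSR) adds to a linear model a random effect that is orthogonal to the covariates. Khan and Calder proved that this does not increase the posterior variance of the regression coefficients, provided that a certain posterior moment is small. Their simulations suggest that RSR credible intervals also lie inside the non-spatial ones. We show that the intervals are nested at every level if and only if the Bayes factor of the RSR model against the non-spatial model is at least one. For the usual gamma priors, we prove a variance comparison that holds for every data set, and an explicit $F$-ratio criterion for nesting whose threshold is asymptotically sharp. We then remove the moment hypothesis on all large connected graphs of bounded average degree, including all planar graphs, when the rank of the random effect is proportional to the sample size. With probability tending to one, under either the non-spatial or the RSR model, the variance is strictly smaller and the intervals are strictly shorter. This includes settings in which the hypothesis of Khan and Calder fails with probability tending to one. In particular, RSR undercovers even when the errors are independent.

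\medskip
\noindent{\sc Keywords:} Spatial Confounding; Bayes Factor; Coverage; Stochastic Order
\end{abstract}

\maketitle

\section{Introduction}

A spatial random effect can compete with a spatially smooth covariate and change its estimated coefficient. \citet{Reich} and \citet{Hodges} proposed to prevent this by confining the random effect to the orthogonal complement of the covariates, and \citet{Hughes} gave a reduced-rank version. These restricted spatial regression (RSR) models keep the least squares point estimate. Their effect on inference for a coefficient therefore lies in the uncertainty that they report.

\citet{Hanks} found that this uncertainty can be too small. \citet{KC} proved that the RSR posterior variance is at most that of the non-spatial (NS) model whenever the posterior mean of a ratio of precisions is small enough. \citet{Taylor} extended this to two random effects under a hypothesis of the same form. \citet{ZV} showed that frequentist plug-in intervals from restricted models are narrower than least squares intervals. \citet{Bradley} studied a different comparison, between RSR and the unrestricted spatial model, and \citet{Pim} give a recent review.

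The Bayesian comparison with the NS model has remained incomplete in two respects. The hypothesis of the variance theorem concerns the RSR posterior itself, so it does not say which data lead to a reduction. Also, an ordering of variances does not order credible intervals, which are what determine coverage and Type-S error. To our knowledge, nesting at a fixed level such as 95\% has been supported only by simulation.

In this paper we address both points for Gaussian responses. We give a necessary and sufficient condition for nesting at all levels, a variance bound with no hypothesis on the data, and a finite-sample criterion that is computed from the residuals by solving one scalar equation. The criterion leads to our main result, Theorem~\ref{thm4} with Corollary~\ref{cor1}. On any large, connected, sparse graph, it gives a strict form of the conclusion of Khan and Calder without their hypothesis, together with nested intervals and a loss of coverage.

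Section~\ref{back} describes the models and the known comparisons. Section~\ref{results} states the results, and Section~\ref{examples} gives examples concerning their sharpness. Conditions are listed in Appendix~\ref{conds}, and the proofs are in Appendix~\ref{proofs}.

\section{Background}\label{back}

\subsection{Inference in Restricted Models}

An RSR model has the form
\begin{equation}\label{model}
\Y=\X\bb+\W\dd+\bm\epsilon,\qquad \bm\epsilon\sim N(\bm 0,\tau^{-1}\I),\qquad \X^T\W=\bm 0,
\end{equation}
where $\X$ is $n\times p$, $\W$ is $n\times q$, and $\bb$ has a flat prior. The NS model sets $\dd=\bm 0$. The standard priors are
\begin{equation}\label{priors}
\dd\mid\tau_s\sim N\big(\bm 0,(\tau_s\F)^{-1}\big),\qquad
\tau\sim\mathrm{Gamma}(a_\epsilon,b_\epsilon),\qquad
\tau_s\sim\mathrm{Gamma}(a_s,b_s),
\end{equation}
in the shape--scale parameterization. For areal data, $\F=\W^T\Q\W$, where $\Q$ is the Laplacian of the neighborhood graph. In the model of \citet{Reich} (RHZ), the columns of $\W$ are an orthonormal basis of $\mathcal C(\X)^\perp$, the orthogonal complement of the column space of $\X$. In that of \citet{Hughes} (HH), they are leading eigenvectors of the Moran operator, with $q\approx n/10$ as a suggested rank.

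Let $\Px$ be the projection onto $\mathcal C(\X)$, and put
\[
m=n-p,\qquad \R=(\I-\Px)\Y,\qquad s^2=\|\R\|^2/m.
\]
We write $\Pp_0,\E_0$ for the NS posterior and $\Pp_1,\E_1$ for the RSR posterior. In both, $\bb$ given $\tau$ is normal with covariance $(\tau\X^T\X)^{-1}$, centered at the least squares estimate $\hat\bb$. The posterior covariance matrices are therefore
\[
v_j(\X^T\X)^{-1},\qquad v_j=\E_j[1/\tau],\qquad j=0,1
\]
\citep[Theorem 1]{KC}. For any $\bm u\ne\bm 0$, the standardized coefficient
\[
\Theta=\bm u^T(\bb-\hat\bb)\big/\{\bm u^T(\X^T\X)^{-1}\bm u\}^{1/2}
\]
has the posterior law of $Z/\sqrt\tau$, with $Z$ standard normal and independent of $\tau$. This law is symmetric and does not depend on $\bm u$.

\begin{defn}
Let $T_j(x)=\Pp_j(|\Theta|>x)$, and let $\ell_j(\alpha)$ solve $T_j(\ell_j(\alpha))=\alpha$. The credible intervals are \emph{nested at level $1-\alpha$} if $\ell_1(\alpha)\le\ell_0(\alpha)$.
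\end{defn}

Thus nesting means that, for every $\bm u$, the equal-tailed RSR interval for $\bm u^T\bb$ lies inside the NS interval.

\subsection{Known Comparisons}

Put $r=\tau_s/\tau$. For orthonormal $\W$ and positive definite $\F$, Theorem 2 of \citet{KC} states that
\begin{equation}\label{KC}
\frac{\E_1[r]}{a_sb_s}<v_0\quad\Longrightarrow\quad v_1\le v_0 .
\end{equation}
For $p=1$, their Theorem 3 says that the ratio of the two posterior densities of the coefficient is bounded in the tails. Their Corollary 1 gives nesting above an unspecified level, under an inequality between normalizing constants.

The frequentist ordering of \citet{ZV} does not carry over to \eqref{priors}. The prior on $\tau_s$ carries information about the scale of the errors, and Section~\ref{examples} exhibits data for which RSR is wider at every level.

\section{Consequences of the Restriction}\label{results}

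\subsection{Comparison of the Marginal Posterior Distributions}

Let $B$ be the Bayes factor of the RSR model against the NS model, with the same flat prior on $\bb$ in both. Our first result needs neither gamma priors nor a Gaussian random effect.

\begin{thm}\label{thm1}
Assume A.1[1].
\begin{enumerate}
\item[(a)] The intervals are nested at every level if and only if $B\ge1$. In that case $\ell_1(\alpha)<\ell_0(\alpha)$ for all $\alpha\in(0,1)$, and $v_1<v_0$ if $v_0$ is finite. Moreover, every Borel set that is star-shaped about $\hat\bb$ has at least as much posterior probability under RSR as under NS.
\item[(b)] If $B<1$, there is $\alpha_*\in(0,1]$ such that $\ell_1(\alpha)>\ell_0(\alpha)$ for $\alpha<\alpha_*$ and $\ell_1(\alpha)<\ell_0(\alpha)$ for $\alpha_*<\alpha<1$. If also $v_1\le v_0<\infty$, then $\alpha_*<1$.
\item[(c)] In all cases $T_1(x)\le\max(1,1/B)\,T_0(x)$ for every $x>0$. As $x\to\infty$, both $T_1(x)/T_0(x)$ and the corresponding ratio of the posterior densities of $\Theta$ at $\pm x$ converge to $1/B$.
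\end{enumerate}
\noindent\textit{Proof}: Appendix~\ref{pf1}.
\end{thm}

Any data set that favors RSR over the NS model thus yields shorter intervals at all levels. Part (c) identifies the constant in Theorem 3 of \citet{KC}, for every $p$. Part (a) strengthens their Corollary 1. In the notation of their proof,
\[
K(C_q,D_h)/D_g^*=(|\F|/C_q)^{1/2}/B\qquad\text{and}\qquad C_q\le|\F|,
\]
so the hypothesis of that corollary forces $B>1$. Parts (a) and (b) also show that, under the hypothesis in \eqref{KC}, the intervals are nested at all levels below some positive threshold.

The tools behind Theorem~\ref{thm1} are classical. \citet{Shaked} and \citet{Whitt} used convexity of the density ratio to compare an exponential family with its mixtures. \citet[Theorem 1]{Yu} showed that stochastic order is then decided by the value of that ratio at the left endpoint. Our observation is that the two posteriors of $\tau$ have this structure, with endpoint value $1/B$.

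We now turn to the priors \eqref{priors}. Rotating the columns of $\W$ does not change the model, so we take $\F=\mathrm{diag}(\lambda_1,\dots,\lambda_q)$ with $0<\lambda_1\le\dots\le\lambda_q$. Put $\z=\W^T\Y$ and
\[
A=a_\epsilon+\frac m2,\qquad A_s=A+a_s,\qquad S=\frac1{b_\epsilon}+\frac{\|\R\|^2}2,
\]
so that $v_0=S/(A-1)$. The next result shows that the conclusion of \eqref{KC} holds for all data, up to an explicit remainder.

\begin{thm}\label{thm2}
Assume A.1[1]--A.1[2]. Let $k\in\{0,\dots,q\}$ satisfy $k+2a_s\ge1$, and put $H_k=\sum_{i>k}\lambda_i^{-1}$. For every $\Y$,
\begin{equation}\label{uncond}
1-\frac{v_0}{v_1}\le\frac{k+\sqrt{2H_k/(b_sv_0)}}{2(A-1)} .
\end{equation}
If $\F$ comes from a connected graph as in A.1[3], then for every $\Y$,
\begin{equation}\label{uncondgraph}
1-\frac{v_0}{v_1}\le\frac{1+3\{n^2/(b_sv_0)\}^{1/3}}{n-p+2a_\epsilon-2}.
\end{equation}
\noindent\textit{Proof}: Appendix~\ref{pf2}.
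\end{thm}

If $p\le n/2$ and $v_0$ is bounded away from zero, RSR can therefore inflate the variance by at most a factor $1+O(n^{-1/3})$, whatever the connected graph, the basis and the residual pattern.

\subsection{A Criterion Computed from the Residuals}

Given $r$, the posterior mean of $\delta_i$ is $h_iz_i$, where $h_i=h_i(r)=1/(1+r\lambda_i)$. Define
\[
d(r)=\sum_{i=1}^q h_i,\qquad J(r)=\sum_{i=1}^q h_iz_i^2,\qquad G(r)=\sum_{i=1}^q h_i(2-h_i)z_i^2 .
\]
Here $d(r)$ is the effective number of degrees of freedom of the smoother, and $G(r)$ is the amount by which it lowers the residual sum of squares. Since $J$ is decreasing, for $\z\ne\bm 0$ there is a unique $\hat r>0$ with
\[
J(\hat r)=2\hat r/b_s .
\]
It is enough to examine the smoother at this one point. Write $\hat d=d(\hat r)$ and $\hat G=G(\hat r)$, and put
\begin{equation}\label{kstar}
\rho=\frac{\hat G}{(4S^2+\hat G^2)^{1/2}},\qquad
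k_*=A_s-\frac{\{(\hat d+2a_s)^{1/2}+2\}^2}{2\rho},\qquad
\eta(k)=\frac{\rho\,(k_*-k)}{4A_s}.
\end{equation}
Let $t_\alpha$ be the upper $\alpha/2$ point of the $t$ distribution with $2A$ degrees of freedom, so that $\ell_0(\alpha)^2=t_\alpha^2S/A$. Put $k_\alpha=(1+t_\alpha^2)/2$.

\begin{thm}\label{thm3}
Assume A.1[1]--A.1[2] and $\z\neq\bm 0$.
\begin{enumerate}
\item[(a)] If $k_*\ge1$, then $\displaystyle v_1\le\frac{A-1}{A_s-1}\,e^{-\eta(1)}\,v_0<v_0$.
\item[(b)] If $k_*\ge k_\alpha$, then $\displaystyle \ell_1(\alpha)^2\le\frac{A}{A_s}\,e^{-\eta(k_\alpha)}\,\ell_0(\alpha)^2<\ell_0(\alpha)^2$.
\end{enumerate}
\noindent\textit{Proof}: Appendix~\ref{pf3}.
\end{thm}

For 95\% intervals and large $m$, $k_\alpha$ is about $2.4$. When $\hat d$ is large and $\hat G$ is small relative to $S$, both hypotheses reduce to first order to
\begin{equation}\label{Fratio}
\hat G/(\hat d\,v_0)>1 .
\end{equation}
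This parallels the textbook rule that added regressors lower the residual mean square exactly when their $F$ statistic exceeds one. It makes precise the analogy between RSR and an overfitted fixed effects model drawn by \citet{KC}. Section~\ref{sharp} shows that the threshold in \eqref{Fratio} cannot be lowered.

\subsection{Implications for Coverage}

Pure noise tends to pass the test \eqref{Fratio}. If the errors are independent with variance $\sigma^2$, then $G(r)/\sigma^2$ has mean $d(r)+\sum h_i(1-h_i)$. The main work in the next theorem is to show that, on every connected sparse graph, this surplus outweighs the fluctuations.

\begin{thm}\label{thm4}
Fix the four hyperparameters and the constant $D$ of Appendix~\ref{conds}. There are $c>0$ and $n_0$, depending only on these, with the following property. Suppose that $n\ge n_0$, that A.1[1]--A.1[5] hold, and that
\begin{equation}\label{period}
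\sum_{i=1}^k z_i^2\ \ge\ s^2\big(k-c\,n^{1/12}\sqrt k\,\big),\qquad k=1,\dots,q .
\end{equation}
Then, for every $\alpha\in[\exp(-cn^{2/3}),1)$,
\begin{equation}\label{shrink}
v_1\le(1-cn^{-2/3})\,v_0\qquad\text{and}\qquad \ell_1(\alpha)\le(1-cn^{-2/3})\,\ell_0(\alpha).
\end{equation}
\noindent\textit{Proof}: Appendix~\ref{pf4}.
\end{thm}

Theorem~\ref{thm4} is deterministic. The left side of \eqref{period} is a graph version of the cumulative periodogram of the residuals \citep[see][]{Durbin}. The condition asks only that the residuals not have appreciably less low-frequency energy than white noise.

We apply it to the three kinds of generating model in the simulations of \citet{KC}. Let $\Y=\X\bb^0+\bm\nu+\bm\epsilon$, where $\bm\epsilon\sim N(\bm 0,\sigma^2\I)$, $\sigma>0$, and $\bm\nu$ is independent of $\bm\epsilon$. With $\Q^+$ the Moore--Penrose inverse, the cases are:
\begin{itemize}
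\item[] (NS) $\bm\nu=\bm 0$;
\item[] (RSR) $\bm\nu\sim N(\bm 0,\sigma_s^2\W\F^{-1}\W^T)$;
\item[] (ICAR) $\bm\nu\sim N(\bm 0,\sigma_s^2\Q^+)$, with $q=m$ and $\tr(\Q\Px\Q^+\Px)\le\sqrt n$.
\end{itemize}
The last case is an RHZ fit to intrinsic conditional autoregressive data. Its trace condition limits the roughness that projecting out the covariates can introduce into the residuals.

\begin{cor}\label{cor1}
Assume A.1[1]--A.1[4], with $D$, $\sigma$, $\sigma_s$ and the hyperparameters fixed. There is $c>0$ such that the following hold for all large $n$, uniformly in the graph, $\X$, $\W$ and $\bb^0$.
\begin{enumerate}
\item[(a)] Under each of the three generating models, with probability at least $1-\exp(-cn^{1/12})$, the inequalities \eqref{shrink} hold for all $\alpha\in[\exp(-cn^{2/3}),1)$.
\item[(b)] Under (NS), fix $\alpha\in(0,1)$, and let $\mathrm{cov}_0$ and $\mathrm{cov}_1$ be the frequentist coverages of the NS and RSR intervals for $\bm u^T\bb^0$. There is $c_\alpha>0$ such that, for $n$ large depending also on $\alpha$,
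\[
\mathrm{cov}_1\le\min(\mathrm{cov}_0,\,1-\alpha)-c_\alpha n^{-2/3}.
\]
\item[(c)] Under (NS) with $q\le m/2$, we have $\E_1[r]\to\infty$ in probability. The hypothesis in \eqref{KC} then fails with probability tending to one.
\end{enumerate}
\noindent\textit{Proof}: Appendix~\ref{pfc}.
\end{cor}

On the event in (a), an RSR interval covers the true coefficient only if the NS interval does, and every Type-S error of the NS model is also made by RSR. Part (c) includes the HH model at its suggested rank, where (a) therefore cannot be obtained from \eqref{KC}.

\section{Examples}\label{examples}

The examples assume A.1[1]--A.1[2] and use the formulas of Appendix~\ref{prelim}.

\subsection{All Cases of Theorem~\ref{thm1} Occur}

Suppose that $2A>q+2a_s$. Fix a unit vector $\bm e\in\mathbb R^q$ and take $\R=t\W\bm e$. At $t=0$ the function $L$ in \eqref{L} is strictly decreasing. Hence $\tau$ is stochastically smaller under RSR, and the RSR intervals are wider at every level.

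For general $t$, integrating \eqref{L} against the NS posterior gives
\[
B=\int\Big(\frac{2/b_\epsilon+t^2}{2/b_\epsilon+\|t\bm e-\dd\|^2}\Big)^{A}\,\Pi(d\dd),
\]
where $\Pi$ has density proportional to $(2/b_s+\dd^T\F\dd)^{-a_s-q/2}$. The region $\|\dd-t\bm e\|\le1$ contributes at least a constant times $t^{2A-q-2a_s}$ for large $t$. So $B\to\infty$, and the intervals are eventually nested at every level.

At the first $t$ for which $B=1$, Theorem~\ref{thm1}(a) gives $v_1<v_0$. By continuity, slightly smaller values of $t$ have $B<1$ and $v_1<v_0$. For these data RSR has the smaller variance, but wider intervals at all sufficiently high levels.

\subsection{Sharpness of Theorems~\ref{thm2} and~\ref{thm3}}\label{sharp}

Let $\F=\I$, $q=\lfloor m/2\rfloor$, $\|\R\|^2=m$ and $\|\z\|^2=\mu q$, with $\mu\in[0,2]$ fixed and $m\to\infty$. Then $v_0\to1$, and every $h_i$ equals $h=1/(1+r)$.

For $\mu>0$, both $\hat r$ and $\hat d$ have order $\sqrt m$, and the ratio in \eqref{Fratio} tends to $2\mu$. If $\mu>1/2$, then $k_*/A_s\to1-1/(2\mu)>0$ and Theorem~\ref{thm3} applies. Suppose instead that $\mu<1/2$. Since $2(S+\phi)\ge m(1-\mu h/2)$, the integrand in \eqref{vid2} is at least
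\[
qh\Big\{\frac{m(1-\mu h/2)}{2A_s-2}-\mu(2-h)\Big\}=qh\{1-2\mu+\mu h/2+o(1)\},
\]
uniformly in $r$. Thus $v_1>v_0$ for large $m$, and no threshold below one is valid in \eqref{Fratio}.

Finally let $\mu=0$ and $r_0=(qb_s/2)^{1/2}$. The logarithmic derivative \eqref{score} equals
\[
a_s+\frac{q}{2(1+r)}-\frac{A_sr}{b_sS+r}.
\]
It decreases in $r$, and at $r=(1-\varepsilon)r_0$ it tends to infinity for each $\varepsilon\in(0,1)$. Hence $\Pp_1\{r\le(1-\varepsilon)^2r_0\}\to0$, and $\E_1[r]\ge(1-o(1))r_0$. By \eqref{vid1}, $v_1-v_0\ge(1-o(1))(2q/b_s)^{1/2}/m$. The two sides of \eqref{uncond} with $k=1$ are therefore asymptotically equal.

\section{Discussion}

The results support the conclusion that \citet{KC} drew from their simulations, and they locate its exceptions. RSR can widen an interval only when the Bayes factor favors the NS model, and Theorem~\ref{thm2} limits the possible increase in variance. On large sparse graphs the reduction needs no spatial dependence in the data. The smoother removes more noise from the residuals than its degrees of freedom account for.

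Several questions remain. The constants in Theorem~\ref{thm4} have not been optimized, and we do not claim that its exponents are sharp. For a given data set one should compute $k_*$ from \eqref{kstar}, or $B$ from the one-dimensional integral \eqref{Bform}. We also do not claim that every data set satisfying the hypothesis in \eqref{KC} has $k_*\ge1$. Reduced-rank fits to ICAR data are covered only when the conditions of Theorem~\ref{thm4} can be checked. Finally, all the proofs use the Gaussian likelihood and do not address count data.

\appendix

\section{}\label{conds}

\subsection{Conditions}

Here $D\ge1$ is a fixed constant.
\begin{enumerate}
\item $\mathrm{rank}(\X)=p<n$, $\mathrm{rank}(\W)=q\ge1$, and $\X^T\W=\bm 0$. The prior on $\bb$ is flat. The prior on $\tau$ is the same in both models, and it has a positive probability density on $(0,\infty)$ and a finite moment of order $m/2$. The prior $\Pi$ of $\dd$ has a probability density, and $\dd$ is a priori independent of $\tau$.
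\item The priors are \eqref{priors}, with $\tau$ independent of $(\dd,\tau_s)$. Also $\W^T\W=\I$, $\F$ is positive definite, and $a_\epsilon+m/2>1$.
\item $\F=\W^T\Q\W$, where $\Q$ is the Laplacian of a connected simple graph on $n$ vertices, and $\bm 1\in\mathcal C(\X)$.
\item The average degree $\tr(\Q)/n$ is at most $D$, and $q\ge n/D$.
\item $s^2\ge1/D$ and $\sum_{i\le q}\min(\lambda_i,1)z_i^2\le Dn$.
\end{enumerate}
Orthonormality of $\W$ can always be arranged by a linear change of $\dd$ and the matching change of $\F$. Planar graphs have average degree below six. The last condition allows $s^2$ to be unbounded if the excess lies at low frequencies.

\section{Proofs of Theorems}\label{proofs}

\subsection{Posterior Formulas}\label{prelim}

Put $U=\R^T\W\dd-\|\W\dd\|^2/2$, and note that $U\le\|\R\|^2/2$. Orthogonality gives
\[
\|\Y-\X\bb-\W\dd\|^2=\|\X(\bb-\hat\bb)\|^2+\|\R\|^2-2U .
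\]
Integrating out $\bb$ and $\dd$ shows that the posterior densities of $\tau$ satisfy
\begin{equation}\label{L}
\pi_1(\tau)=\pi_0(\tau)\frac{L(\tau)}B,\qquad L(\tau)=\int e^{\tau U}\,\Pi(d\dd),\qquad B=\E_0[L(\tau)].
\end{equation}
The bound on $U$ and the moment condition in A.1[1] give $0<B<\infty$.

Now assume A.1[2], and define
\[
\phi(r)=\frac r{b_s}-\frac{J(r)}2,\qquad w(r)=r^{a_s}\prod_{i=1}^q(1-h_i)^{1/2},\qquad K(r)=\sum_{i=1}^qh_i(1-h_i)z_i^2 .
\]
Then $G=J+K$, $0\le K\le J$, and $S+\phi\ge1/b_\epsilon$. Given $\tau_s$, the prior mean of $e^{\tau U}$ is $\prod(1-h_i)^{1/2}e^{\tau J(r)/2}$. Substituting $\tau_s=r\tau$ shows that the RSR posterior of $(\tau,r)$ is proportional to
\begin{equation}\label{joint}
\tau^{A_s-1}e^{-\tau\{S+\phi(r)\}}\,w(r)\,d\tau\,\frac{dr}r,
\end{equation}
and that
\begin{equation}\label{Bform}
B=\frac{\Gamma(A_s)S^A}{\Gamma(A)\Gamma(a_s)b_s^{a_s}}\int_0^\infty\frac{w(r)}{\{S+\phi(r)\}^{A_s}}\,\frac{dr}r .
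\end{equation}
In particular, $\tau$ given $r$ is gamma with shape $A_s$ and rate $S+\phi(r)$, so
\begin{equation}\label{vid1}
(A_s-1)v_1=S+\E_1[\phi(r)] .
\end{equation}
This identity appears in \citet{KC}, and \eqref{KC} follows from it on discarding $J$.

Similarly, $\tau$ given $\dd$ is gamma with shape $A$ and rate $S-U$. Given $(\tau,r)$ we have $\delta_i\sim N(h_iz_i,h_i/\tau)$, and so $\E_1[2U\mid\tau,r]=G(r)-d(r)/\tau$. Therefore
\begin{equation}\label{vid2}
2(A-1)(v_1-v_0)=\E_1\Big[d(r)\frac{S+\phi(r)}{A_s-1}-G(r)\Big].
\end{equation}

A dot will denote differentiation with respect to $\log r$. From $\dot h_i=-h_i(1-h_i)$ we obtain $\dot J=-K$ and $|\dot K|\le K$. Consequently
\begin{equation}\label{derivs}
\frac{\dot w}w=a_s+\frac d2,\qquad \dot\phi=\frac r{b_s}+\frac K2=\phi+\frac G2>0,\qquad \phi\le\ddot\phi\le\dot\phi .
\end{equation}
The posterior density of $\log r$ has logarithmic derivative
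\begin{equation}\label{score}
a_s+\frac d2-\frac{A_s\dot\phi}{S+\phi}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}\label{pf1}

\begin{proof}
We count the sign changes of $\pi_1-\pi_0$. Since $U$ is bounded above and is nonzero $\Pi$-almost surely, $L$ is continuous and strictly convex on $[0,\infty)$, with $L(0)=1$.

\smallskip\noindent\textbf{Tail limits.}
Let $\psi_x(\tau)$ be either $\Pp(|Z|>x\sqrt\tau)$ or $(\tau/2\pi)^{1/2}e^{-x^2\tau/2}$. Then $\E_j[\psi_x]$ is the tail probability or the density of $\Theta$ at $x$. Fix $\varepsilon>0$. For large $x$, $\psi_x$ decreases on $[\varepsilon/4,\infty)$, and so
\[
\frac{\E_0[(1+L)\psi_x;\ \tau>\varepsilon]}{\E_0[\psi_x]}
\le\frac{(1+B)\,\psi_x(\varepsilon)}{\psi_x(\varepsilon/2)\,\Pp_0(\varepsilon/4<\tau<\varepsilon/2)}\longrightarrow0 .
\]
As $L$ is continuous at zero, $\E_0[L\psi_x]/\E_0[\psi_x]\to1$. By \eqref{L}, both limits in (c) equal $1/B$. In particular, nesting at every level forces $B\ge1$.

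\smallskip\noindent\textbf{The case $B\ge1$.}
The strictly convex function $L/B-1$ is nonpositive at zero and has $\pi_0$-mean zero. It is therefore negative on some interval $(0,\tau_*)$ and positive on $(\tau_*,\infty)$. For nonnegative, nonincreasing $\psi$ with $\E_0[\psi]<\infty$,
\[
\E_1[\psi]-\E_0[\psi]=\E_0\big[\{\psi(\tau)-\psi(\tau_*)\}\{L(\tau)/B-1\}\big]\le0 .
\]
The inequality is strict when $\psi$ is strictly decreasing. Taking $\psi=\Pp(|Z|>x\sqrt\tau)$ and $\psi=1/\tau$ gives $T_1<T_0$ and $v_1<v_0$. If a set is star-shaped about $\hat\bb$, the conditional probability given $\tau$ that $\bb$ lies outside it is nonincreasing in $\tau$. This proves (a), and the bound in (c) for $B\ge1$.

\smallskip\noindent\textbf{The case $B<1$.}
Let $\psi=\Pp(|Z|>x\sqrt\tau)$. Either $L\le1$ everywhere, or $L-1$ changes sign once, from negative to positive, at some $\tau_1$. In the second case $\E_0[\psi(L-1)]\le\psi(\tau_1)(B-1)\le0$. In both cases $BT_1(x)\le T_0(x)$, which completes (c).

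Now $L/B-1$ is positive at zero, so its signs are $(+,-)$ or $(+,-,+)$. The function $\Delta(y)=\Pp_1(\tau\le y)-\Pp_0(\tau\le y)$ vanishes at $0$ and at $\infty$. Hence there is $y_*\in(0,\infty]$ with $\Delta>0$ on $(0,y_*)$ and $\Delta<0$ on $(y_*,\infty)$. Also
\[
T_1(x)-T_0(x)=\E[\Delta(Z^2/x^2)]=\frac x{\sqrt{2\pi}}\int_0^\infty\Delta(y)\,y^{-1/2}e^{-x^2y/2}\,dy .
\]
If $y_*=\infty$, this is positive for all $x>0$. Otherwise $x^{-1}e^{x^2y_*/2}\{T_1(x)-T_0(x)\}$ is strictly increasing, because $\Delta(y)e^{-x^2(y-y_*)/2}$ is strictly increasing in $x$ for each $y\ne y_*$. This is the usual variation diminishing argument \citep{Karlin}.

By (c), $T_1>T_0$ for large $x$. So there is $x_*\in[0,\infty)$ with $T_1<T_0$ on $(0,x_*)$ and $T_1>T_0$ on $(x_*,\infty)$. Put $\alpha_*=T_0(x_*)$. Since $v_j=\int_0^\infty2xT_j(x)\,dx$, the inequality $v_1\le v_0<\infty$ rules out $x_*=0$. This proves (b).
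\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{pf2}

We compare the conditional posterior of $\tau_s$ with a generalized inverse Gaussian law. For \eqref{uncondgraph} we also need an eigenvalue estimate. Bounds of this order are known \citep{Friedman}, as is the device of doubling edges to compare a graph with a path \citep[for example,][]{KN}.

\begin{lemma}[Eigenvalue Estimate]\label{eig}
Under A.1[1]--A.1[3], $\lambda_i\ge i^2/(2n^2)$ for $i=1,\dots,q$.
\end{lemma}

\begin{proof}
A walk around a spanning tree lists $N=2n-1$ vertices, visits every vertex, and uses each tree edge twice. For $\bm f\in\mathbb R^n$, let $\tilde{\bm f}\in\mathbb R^N$ list its values along the walk. If $\tilde\Q$ is the Laplacian of the path on $N$ vertices, then
\[
\|\tilde{\bm f}\|\ge\|\bm f\|,\qquad \tilde{\bm f}^T\tilde\Q\tilde{\bm f}\le2\bm f^T\Q\bm f .
\]
The span of $\bm 1$ and the first $i$ columns of $\W$ has dimension $i+1$, and on it $\bm f^T\Q\bm f\le\lambda_i\|\bm f\|^2$. By the min--max principle, $2\lambda_i$ is at least the $(i+1)$st smallest eigenvalue of $\tilde\Q$. That eigenvalue is $4\sin^2\{\pi i/(2N)\}\ge4i^2/N^2\ge i^2/n^2$.
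\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Fix $\tau$, and put $x=\tau r/b_s$, $a=a_s+k/2$ and $\omega=\tau H_k/(2b_s)$. Since $d(r)\le k+H_k/r$, formulas \eqref{joint} and \eqref{derivs} show that the conditional density of $\log x$ has logarithmic derivative
\[
a_s+\frac d2-x-\frac{\tau K}2\le a-x+\frac\omega x .
\]
So $x$ is smaller in the likelihood ratio order, and hence in mean, than a variable $\tilde x$ with density proportional to $\tilde x^{a-1}e^{-\tilde x-\omega/\tilde x}$. If $\omega=0$, then $\E[\tilde x]=a$. If $\omega>0$, integration by parts and the substitution $\tilde x=\sqrt\omega e^y$ give
\[
\E[\tilde x]=a+\omega\E[1/\tilde x]
=a+\sqrt\omega\,\frac{\int\cosh\{(a-1)y\}\,e^{-2\sqrt\omega\cosh y}\,dy}{\int\cosh(ay)\,e^{-2\sqrt\omega\cosh y}\,dy}\le a+\sqrt\omega,
\]
because $a\ge1/2$ implies $|a-1|\le a$.

Theorem~\ref{thm1}(c) shows that $v_1$ is finite. Since $\phi\le x/\tau$ and $\E_1[\tau^{-1/2}]\le\sqrt{v_1}$, we have $\E_1[\phi]\le av_1+\{H_kv_1/(2b_s)\}^{1/2}$. By \eqref{vid1},
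\[
(A-1)(v_1-v_0)\le\frac k2\,v_1+\Big(\frac{H_kv_1}{2b_s}\Big)^{1/2}.
\]
If $v_1\le v_0$, then \eqref{uncond} is trivial. Otherwise it follows on dividing by $(A-1)v_1$ and using $v_1>v_0$.

Under A.1[3], Lemma~\ref{eig} gives $H_k\le2n^2/k$ for $k\ge1$. Put $k_0=\{n^2/(b_sv_0)\}^{1/3}$ and $k=\min(q,\lceil k_0\rceil)$. The square root in \eqref{uncond} is zero if $k=q$, and is at most $2k_0$ otherwise. As $k\le k_0+1$, this proves \eqref{uncondgraph}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}\label{pf3}

Values of $r$ below $\hat r$ shrink the conditional scale $S+\phi(r)$, and values above $\hat r$ enlarge it. The differential inequalities \eqref{derivs} control the posterior on both sides from its behavior at $\hat r$, with no assumption of unimodality. The following lemma weighs the two sides against each other.

\begin{lemma}[Mean Estimate]\label{mean}
Let $\gamma,\kappa>0$, and let $y,u$ be continuously differentiable functions on $\mathbb R$ with
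\[
y(0)=0,\qquad y'(t)\ge\gamma\min(1,e^t),\qquad u'(t)\le\kappa\max(1,e^{-t}).
\]
Suppose that $\int(1+|y|)e^{u-y}\,dt<\infty$ and that $\zeta=(\sqrt\gamma-\sqrt\kappa-\sqrt2)/2\ge0$. Then the mean of $y$ under the density proportional to $e^{u-y}$ is at most $-\zeta\sqrt\gamma$.
\end{lemma}

\begin{proof}
We first show that the mean is nonpositive. We may assume that $u(0)=0$. Put $\theta=\kappa/\gamma<1$ and $M=\gamma(1-\theta)^2$, so that $M\ge(\sqrt\gamma-\sqrt\kappa)^2\ge2$. For $t\ge0$ we have $y'\ge\gamma$ and $u\le\theta y$. Hence
\[
\int_0^\infty ye^{u-y}\,dt\le\frac1\gamma\int_0^\infty ye^{-(1-\theta)y}\,y'\,dt=\frac1M .
\]
For $t\le0$ we have $-y\ge\gamma(1-e^t)$ and $u\ge-\kappa(e^{-t}-1)$. So $u-y\ge(1-e^t)(\gamma-\kappa e^{-t})\ge0$ on $[\log\theta,0]$, and
\[
\int_{-\infty}^0(-y)e^{u-y}\,dt\ge\gamma\int_{\log\theta}^0(1-e^t)e^t\,dt=\frac M2\ge\frac1M .
\]
The mean is therefore nonpositive.

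Next we move the origin. Put $\gamma_1=(\sqrt\gamma-\zeta)^2$, $t_0=\log(\gamma_1/\gamma)\le0$ and $\kappa_1=\kappa\gamma/\gamma_1$. The functions $y(t+t_0)-y(t_0)$ and $u(t+t_0)$ satisfy the derivative bounds with $(\gamma_1,\kappa_1)$ in place of $(\gamma,\kappa)$. Moreover,
\[
\sqrt{\kappa_1}=\sqrt\kappa+\frac{\zeta\sqrt\kappa}{\sqrt\gamma-\zeta}\le\sqrt\kappa+\zeta,
\]
so $\sqrt{\gamma_1}-\sqrt{\kappa_1}\ge\sqrt2$. By the first part, the mean of $y$ is at most
\[
y(t_0)\le-\gamma(1-e^{t_0})=-\zeta(2\sqrt\gamma-\zeta)\le-\zeta\sqrt\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Write $r=\hat re^t$, $\Lambda(t)=\log\{1+\phi(r)/S\}$, $u(t)=\log w(r)$ and $\kappa=a_s+\hat d/2$.

\smallskip\noindent\textbf{Derivative bounds.}
The function $d(r)$ decreases and $rd(r)$ increases. By \eqref{derivs}, this gives $u'\le\kappa\max(1,e^{-t})$.

At $t=0$ we have $\phi=0$ and $\dot\phi=\hat G/2$. For $t\le0$, the inequality $\ddot\phi\le\dot\phi$ gives $\dot\phi\ge e^t\hat G/2$. Since $0<S+\phi\le S$ there, $\Lambda'\ge\rho e^t$. For $t\ge0$, the inequality $\ddot\phi\ge\phi$ shows that $\dot\phi^2-\phi^2$ is nondecreasing, so $\dot\phi^2\ge\hat G^2/4+\phi^2$. By the Cauchy--Schwarz inequality,
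\[
S+\phi\le(4S^2/\hat G^2+1)^{1/2}(\hat G^2/4+\phi^2)^{1/2}\le\dot\phi/\rho .
\]
Thus $\Lambda(0)=0$ and $\Lambda'(t)\ge\rho\min(1,e^t)$ for all $t$.

\smallskip\noindent\textbf{A moment bound.}
We claim that
\begin{equation}\label{moment}
\E_1[e^{j\Lambda}]\le e^{-j\eta(k)}\qquad\text{whenever }0<j\le k\le k_* .
\end{equation}
Let $N(a)=\int e^{u-a\Lambda}\,dt$. We have $w(r)\le r^{a_s}$, while $\Lambda$ is bounded as $t\to-\infty$ and $\Lambda=t+O(1)$ as $t\to\infty$. So $N$ is finite, smooth and log-convex on $(a_s,\infty)$. By \eqref{joint}, $\E_1[e^{j\Lambda}]=N(A_s-j)/N(A_s)$.

Put $a=A_s-k$ and $\gamma=a\rho$. Definition \eqref{kstar} says that $(A_s-k_*)\rho=(\sqrt\kappa+\sqrt2)^2$. Hence $\sqrt\gamma\ge\sqrt\kappa+\sqrt2$, and $a>a_s$ because $\rho<1$. Lemma~\ref{mean}, applied to $y=a\Lambda$, gives
\[
(\log N)'(a)\ge\frac{\zeta\sqrt\gamma}a=\frac\rho2\Big\{1-\Big(1-\frac{k_*-k}{A_s-k}\Big)^{1/2}\Big\}\ge\frac{\rho(k_*-k)}{4A_s}=\eta(k).
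\]
By convexity the same lower bound holds on $[A_s-j,A_s]$, which proves \eqref{moment}. Part (a) follows from the case $j=k=1$, since \eqref{vid1} reads $v_1=S\,\E_1[e^\Lambda]/(A_s-1)$.

\smallskip\noindent\textbf{From moments to intervals.}
Let $\mathcal T$ have the $t$ distribution with $2A_s$ degrees of freedom, with density $f$ and survival function $\bar F$. Given $r$, $\Theta^2$ has the law of $\mathcal T^2Se^\Lambda/A_s$. The density of $\log\mathcal T^2$ is proportional to $e^{x/2}\{1+e^x/(2A_s)\}^{-A_s-1/2}$, which is log-concave. So its survival function $\Psi$ is log-concave.

The bound of \citet{Gordon} for the normal Mills ratio also holds for $\mathcal T$:
\begin{equation}\label{mills}
\bar F(x)\ge\frac{xf(x)}{1+x^2},\qquad x>0 .
\end{equation}
Indeed, the left side minus the right side tends to zero at infinity, and its derivative is
\[
\frac{f(x)}{1+x^2}\Big\{\frac{x^2(1-x^2)}{2A_s+x^2}-\frac2{1+x^2}\Big\}\le0 .
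\]

Let $\tilde t$ be the upper $\alpha/2$ point of $\mathcal T$. Upper $t$ quantiles decrease with the degrees of freedom \citep{Ghosh}, so $\tilde t\le t_\alpha$. By \eqref{mills},
\[
j:=-(\log\Psi)'(\log\tilde t^2)=\frac{\tilde tf(\tilde t)}{2\bar F(\tilde t)}\le\frac{1+\tilde t^2}2\le k_\alpha .
\]
Put $\eta=\eta(k_\alpha)$ and $x=(\tilde t^2e^{-\eta}S/A_s)^{1/2}$. The tangent line bound for $\log\Psi$ and \eqref{moment} give
\[
T_1(x)=\E_1\big[\Psi(\log\tilde t^2-\eta-\Lambda)\big]\le\alpha\,\E_1\big[e^{j(\eta+\Lambda)}\big]\le\alpha .
\]
Hence $\ell_1(\alpha)^2\le x^2\le(A/A_s)e^{-\eta}\ell_0(\alpha)^2$, which is (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm4}}\label{pf4}

\begin{proof}
We verify the hypotheses of Theorem~\ref{thm3}. Suppose that \eqref{period} holds with $cn^{1/12}$ replaced by $\vartheta=c_0n^{1/12}$, where $c_0\in(0,1]$ will be chosen below. In this proof $c$ and $C$ denote positive constants that depend only on $D$ and the hyperparameters, and not on $c_0$. They may change from line to line, and $n$ is taken to be large. Note that $n/D\le q\le m\le n$, and that \eqref{period} implies $\z\ne\bm 0$. All $h_i$ are evaluated at $\hat r$.

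Put $g=\hat G/s^2$, so that $g\le m$. The central claim is that $g-\hat d\ge cg^{2/3}$.

\smallskip\noindent\textbf{Step 1: Weighted sums.}
Let $1\ge x_1\ge\dots\ge x_q\ge x_{q+1}=0$, with sum $\bar x$. Summation by parts, \eqref{period} and the Cauchy--Schwarz inequality give
\begin{equation}\label{abel}
\frac1{s^2}\sum_{i=1}^q x_iz_i^2\ge\sum_{k=1}^q(x_k-x_{k+1})(k-\vartheta\sqrt k)\ge\bar x-\vartheta\sqrt{\bar x}.
\end{equation}
This applies to $x_i=h_i$ and to $x_i=h_i(2-h_i)$.

\smallskip\noindent\textbf{Step 2: The sizes of $g$ and $\hat d$.}
Take $k=\lceil q/2\rceil$. By \eqref{period}, $\sum_{i\le k}z_i^2\ge ns^2/(4D)$. Since $\tr\F\le\tr\Q\le Dn$, we have $\lambda_k\le2D^2$. Condition A.1[5] then gives $\sum_{i\le k}\lambda_iz_i^2\le2D^3n$. By Markov's inequality, the set $\mathcal I=\{i:\lambda_i\le16D^4/s^2\}$ satisfies
\begin{equation}\label{energy}
\sum_{i\in\mathcal I}z_i^2\ge\frac{ns^2}{8D}.
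\end{equation}
From $J(\hat r)=2\hat r/b_s$ and $J\le G\le2J$ we get $b_sg/4\le\hat r/s^2\le b_sg/2$. Hence $h_i\ge1/(1+Cg)$ on $\mathcal I$, and \eqref{energy} gives $g\ge cn/(1+Cg)$. Using also $s^2\ge1/D$, we conclude that
\begin{equation}\label{gsize}
g\ge c\sqrt n,\qquad \hat r\ge cg,\qquad h_i\ge c/g\quad(i\in\mathcal I).
\end{equation}
By Lemma~\ref{eig},
\begin{equation}\label{dsize}
\hat d\le\int_0^\infty\frac{dx}{1+\hat rx^2/(2n^2)}\le\frac{Cn}{\sqrt g}.
\end{equation}

\smallskip\noindent\textbf{Step 3: The surplus $g-\hat d$.}
If $\hat d\le g/2$, the claim is immediate. Suppose that $\hat d>g/2$. Then \eqref{dsize} gives $g\le Cn^{2/3}$. Also $\hat d\ge c\sqrt n$, so \eqref{abel} with $x_i=h_i$ gives
\begin{equation}\label{Jlow}
g\ge J(\hat r)/s^2\ge\hat d-\vartheta\hat d^{1/2}\ge\hat d/2 .
\end{equation}
Thus $g/2<\hat d\le2g$. We bound the surplus in two ways.

The first bound uses sparsity, through \eqref{energy}. The indices with $h_i>1/2$ contribute at most $2J(\hat r)\le Cn^{2/3}s^2$ to $\sum z_i^2$. So the indices in $\mathcal I$ with $h_i\le1/2$ contribute at least $cns^2$. For these, $h_i(1-h_i)\ge c/g$ by \eqref{gsize}. Hence $K(\hat r)/s^2\ge cn/g$. With $G=J+K$ and \eqref{Jlow}, this gives
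\begin{equation}\label{m1}
g-\hat d\ge cn/g-2\vartheta\sqrt g .
\end{equation}

The second bound uses connectedness. Since $h_i\le1$, we have $\sum_{i>\hat d/2}h_i\ge\hat d/2$. For $i>\hat d/2$, Lemma~\ref{eig} and \eqref{gsize} give $\hat r\lambda_i\ge cg^3/n^2$. As $g^3/n^2\le C$, it follows that $1-h_i\ge cg^3/n^2$ for these $i$. Hence $\sum h_i(1-h_i)\ge cg^4/n^2$. Now apply \eqref{abel} with $x_i=h_i(2-h_i)$, whose sum is $\hat d+\sum h_i(1-h_i)\le4g$. This gives
\begin{equation}\label{m2}
g-\hat d\ge cg^4/n^2-2\vartheta\sqrt g .
\end{equation}

Finally,
\[
\max(n/g,\ g^4/n^2)\ge(n/g)^{2/3}(g^4/n^2)^{1/3}=g^{2/3},
\]
while $\vartheta\sqrt g\le Cc_0g^{2/3}$ by \eqref{gsize}. Choosing $c_0$ small, we obtain $g-\hat d\ge cg^{2/3}$ from \eqref{m1} and \eqref{m2}.

\smallskip\noindent\textbf{Step 4: Conclusion.}
We have $2S=ms^2\{1+O(1/n)\}$ and $2A_s=m\{1+O(1/n)\}$. Therefore
\[
2A_s\rho=\{1+O(1/n)\}\,g\,(1+g^2/m^2)^{-1/2}.
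\]
This is at least $0.7g$ in all cases. When $\hat d>g/2$ it is at least $g-C$, because then $g\le Cn^{2/3}$. In either case $2A_s\rho-\hat d\ge cg^{2/3}$. Since $\hat d\le g$, definition \eqref{kstar} gives
\[
2\rho k_*=2A_s\rho-\hat d-O(\sqrt g)\ge cg^{2/3}.
\]
As $\rho\le g/m$ and $c\sqrt n\le g\le m$, it follows that
\[
k_*\ge cn^{2/3},\qquad \eta(k)\ge cn^{-2/3}\quad\text{for }k\le k_*/2 .
\]

It remains to bound $k_\alpha$. Averaging $\Pp(|Z|>y)\le e^{-y^2/2}$ over the denominator of a $t$ variable gives $\alpha\le\{1+t_\alpha^2/(2A)\}^{-A}$. If $t_\alpha^2>k_*/2$, then $k_*/2\le2A$ and $\log(1+y)\ge y/2$ on $[0,1]$ imply $\alpha<e^{-k_*/8}$. So every $\alpha\ge e^{-k_*/8}$ has $k_\alpha\le1/2+k_*/4\le k_*/2$. Theorem~\ref{thm3} now yields \eqref{shrink}. We take the constant in the statement to be no larger than $c_0$ or any of the final constants.
\end{proof}

\subsection{Proof of Corollary~\ref{cor1}}\label{pfc}

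\begin{proof}
\textbf{Part (a).}
We check A.1[5] and \eqref{period}. Extend the columns of $\W$ to an orthonormal basis of $\mathcal C(\X)^\perp$, and let $z_1,\dots,z_m$ be the coordinates of $\R$. Put $e_i=\sigma^2+\sigma_s^2/\lambda_i$ for $i\le q$ and $e_i=\sigma^2$ for $i>q$, taking $\sigma_s=0$ under (NS). Let $\xi_i=z_i/\sqrt{e_i}$. We claim that
\begin{equation}\label{omega}
\bm\xi\sim N(\bm 0,\I+\bm\Omega),\qquad \bm\Omega\text{ non-negative definite},\qquad \tr\bm\Omega\le\sqrt n .
\end{equation}

Under (NS) and (RSR), $\bm\Omega=\bm 0$. Under (ICAR), $\Omega_{ij}=\sigma_s^2M_{ij}/\sqrt{e_ie_j}$, where $\bm M=\W^T\Q^+\W-\F^{-1}$. Since $\W^T\bm 1=\bm 0$, the matrix $\bm M$ is a Schur complement in the Gram matrix of $[\Q^{1/2}\W\ \ (\Q^+)^{1/2}\W]$, so it is non-negative definite. Using $\W\W^T=\I-\Px$ and $\Q\Q^+=\I-\bm 1\bm 1^T/n$, we find
\[
\tr\bm\Omega\le\tr(\F\bm M)=\tr\{\Q(\I-\Px)\Q^+(\I-\Px)\}-m=\tr(\Q\Px\Q^+\Px)-(p-1).
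\]
This proves \eqref{omega}.

We use Lemma 1 of \citet{LM}. For independent standard normal $Z_i$, weights $a_i\ge0$ and $x>0$, it states that each of the events
\[
\sum a_i(Z_i^2-1)\ge2\|\bm a\|_2\sqrt x+2\|\bm a\|_\infty x,\qquad \sum a_i(Z_i^2-1)\le-2\|\bm a\|_2\sqrt x
\]
has probability at most $e^{-x}$. By \eqref{omega}, $\sum_{i\le k}\xi_i^2$ is stochastically at least $\chi^2_k$. So for $x\ge1$, with probability at least $1-(m+1)e^{-x}$,
\begin{equation}\label{good}
\sum_{i\le k}\xi_i^2\ge k-2\sqrt{kx}\quad(k=1,\dots,m),\qquad \|\bm\xi\|^2\le m+9x\sqrt n .
\end{equation}
Take $x=c_1n^{1/12}$. On this event $m/2\le\|\bm\xi\|^2\le2m$ for large $n$. Hence
\[
s^2\ge\sigma^2/2,\qquad \sum_{i\le q}\min(\lambda_i,1)z_i^2\le2(\sigma^2+\sigma_s^2)n,
\]
so A.1[5] holds after enlarging $D$.

The $e_i$ are nonincreasing, so $z_i^2\ge e_k\xi_i^2$ for $i\le k$ and $z_i^2\le e_k\xi_i^2$ for $i>k$. Consequently
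\[
\frac1{s^2}\sum_{i\le k}z_i^2\ge\frac m{\|\bm\xi\|^2}\sum_{i\le k}\xi_i^2\ge k-2\sqrt{kx}-\frac{9xk\sqrt n}m\ge k-(2+9D)x\sqrt k .
\]
For small $c_1$ this gives \eqref{period}, and Theorem~\ref{thm4} proves (a).

\smallskip\noindent\textbf{Part (b).}
Under (NS), $\hat\bb$ is independent of $\R$, and each $\ell_j(\alpha)$ is a function of $\R$. With $\Phi$ the standard normal distribution function,
\[
\mathrm{cov}_j=\E\big[2\Phi\{\ell_j(\alpha)/\sigma\}-1\big].
\]
On the event \eqref{good} we have $\sigma^2/2\le s^2\le2\sigma^2$, so $\ell_0(\alpha)$ stays in a fixed compact subset of $(0,\infty)$. The complement has probability $o(1/n)$. By \eqref{shrink}, $\mathrm{cov}_0-\mathrm{cov}_1\ge2c_\alpha n^{-2/3}$ for some $c_\alpha>0$.

On the same event, $\ell_0(\alpha)^2=t_\alpha^2(ms^2+2/b_\epsilon)/(m+2a_\epsilon)\le\{1+O(1/n)\}t_\alpha^2s^2$. Here $t_\alpha$ is at most the corresponding quantile with $m$ degrees of freedom. The classical $t$ interval has coverage exactly $1-\alpha$, so $\mathrm{cov}_0\le1-\alpha+O(1/n)$. This proves (b).

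\smallskip\noindent\textbf{Part (c).}
Kolmogorov's inequality gives $\max_{k\le m}|\sum_{i\le k}(z_i^2-\sigma^2)|=o_p(n)$. Summation by parts then gives, uniformly in $r$,
\[
J=\sigma^2d+o_p(n),\qquad K=G-J=\sigma^2\Big(d-\sum h_i^2\Big)+o_p(n).
\]
Fix $r_1>0$. Since $d\le q\le m/2$, the logarithmic derivative \eqref{score} equals
\[
\frac{m\sum h_i^2-d^2}{2(m-d)}+o_p(n)\ \ge\ \frac{d^2}{2m}+o_p(n),
\]
uniformly in $r\le2r_1$. The inequality uses $\sum h_i^2\ge d^2/q\ge2d^2/m$. The mean of the $\lambda_i$ is at most $D^2$, so Jensen's inequality gives $d\ge q/(1+2r_1D^2)$ on this range.

Thus, for some $c_2>0$ and with probability tending to one, the logarithmic derivative is at least $c_2n$ for all $r\le2r_1$. Shifting $\log r$ by $\log2$ then shows that $\Pp_1(r\le r_1)\le2^{-c_2n}$. Since $r_1$ is arbitrary, $\E_1[r]\to\infty$ in probability, whereas $v_0\to\sigma^2$ in probability.
\end{proof}

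\end{document}
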